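# Markov Potential Games with Many Players and Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov potential game models $n$ agents who act in a shared environment and whose unilateral incentives are described by one function. We study how many episodes are needed to learn an $\varepsilon$-Nash equilibrium of such a game with $S$ states, $A$ actions per player, horizon $H$ and a potential of range $\Delta$. The best known bound is $\tilde O(nSA\Delta/\varepsilon^3)$. First, we give a polynomial-time algorithm that uses $\tilde O(H^2SA\Delta/\varepsilon^3)$ episodes for small $\varepsilon$, with $n$ appearing only inside logarithms. It needs no common reward, simulator or coverage assumption. Second, we prove that $\tilde\Omega(SA\Delta/\varepsilon^3)$ episodes are necessary for every $\Delta$ from $1$ to nearly $n$. For a fixed horizon and small $\varepsilon$, this determines the sample complexity jointly in $n,S,A,\Delta$ and $\varepsilon$, up to logarithmic factors. In particular, it is $\tilde\Theta(nSA/\varepsilon^3)$ when no bound on the potential is assumed.

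## 1 Introduction

Markov games are the standard model for several agents learning in one environment. Learning an approximate Nash equilibrium of a general game takes exponentially many samples in the number of players [Rub16]. Markov potential games (MPGs) [MS96a, LOPP22, ZRL21] are a widely studied class that escapes this bound. In an MPG, a player who changes her policy changes her own value and a global *potential* by the same amount.

Two examples show the range of the model. In a team of robots with a common reward, the potential is the team's value, and its range does not grow with the team. In a road network whose state is the weather, each driver cares about her own delay, and the range of the potential can be proportional to the number of drivers. In a general MPG, the players have different rewards and also control the state.

The best known sample complexity is due to Song, Mei and Bai [SMB22]. Their algorithm lets every player solve her own reinforcement learning problem in turn, and then moves one player. In our normalization it uses $\tilde O(nSA\Delta/\varepsilon^3)$ episodes, which is quadratic in $n$ in the worst case. Their lower bound is of order $nA/\varepsilon^2$ and concerns deterministic equilibria.

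This leaves two questions. Must the players be examined one at a time? And is the product of the remaining factors necessary? For correlated equilibria, the first question is known to have a negative answer [SMB22, JLWY21]. We answer both for Nash equilibria of MPGs.

### 1.1 Our Contributions

**Upper bound**: In Section 3 we give the algorithm `MPG-FP`, which learns an $\varepsilon$-Nash equilibrium of any MPG from $\tilde O(H^2SA\Delta/\varepsilon^3)$ episodes, plus terms of lower order in $1/\varepsilon$. The factor $n$ of [SMB22] is thus replaced by $H^2$.

The main difficulty is to stay linear in $S$. All players must share data while the policy moves, and a union bound over their moving value functions would cost a second factor $S$. We use the potential to replace these $n$ value functions by a single one, which is small unless progress is already available. Rough estimates of the transitions then suffice.

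**Lower bound**: In Section 4 we show that $\tilde\Omega(SA\Delta/\varepsilon^3)$ episodes are necessary once $n$ exceeds $\Delta$ by a logarithmic factor. The bound applies to mixed equilibria and to centralized learners. The factor $\Delta$ cannot be obtained by rescaling, because rewards are bounded. The factor $S$ does not follow just by copying a hard game, because different players could absorb the error in different copies.

## 2 Model and Notations

There are $n$ players, each with action set $[A]$. The $S$ states are partitioned into $H$ non-empty layers, so $S$ counts the states of all layers. An episode starts at a random state of the first layer. At each state the players take a joint action, receive random non-negative rewards, and move to a random state of the next layer. Each player's total reward in an episode is at most $1$. All distributions are unknown.

A *policy* $\pi$ assigns to each state $s$ a product distribution $\pi(s)=\bigotimes_i\pi_i(\cdot\mid s)$ on joint actions. The expected total reward of player $i$ is $V_i^\pi$. A policy is an *$\varepsilon$-Nash equilibrium* if no player can raise her value by more than $\varepsilon$ by deviating alone. We take $\varepsilon\le1$.

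The game is an *MPG of range $\Delta$* if there is a function $\Phi$ from policies to $[0,\Delta]$ such that
$$V_i^{\pi'}-V_i^\pi=\Phi(\pi')-\Phi(\pi)$$
whenever $\pi$ and $\pi'$ differ only for player $i$. Changing the players one at a time shows that the range is at most $n$. We assume $1\le\Delta\le n$.

As in [SMB22], the learner controls all players and observes the states and all rewards. It interacts only through complete episodes. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in the parameters.

## 3 Learning Equilibria of General MPGs

The algorithm runs in epochs. Each epoch has a fixed *base policy* $\pi^0$, a fixed *source* $\nu$, and a current policy $\pi$ that starts at $\pi^0$.

### 3.1 Sources and stage potentials

Let $\mu\circ_h\pi$ follow $\mu$ before layer $h$ and $\pi$ from layer $h$ on. A source is a distribution over pairs $(\mu,h)$. To run $\pi$ from $\nu$, we draw $(\mu,h)\sim\nu$ and follow $\mu\circ_h\pi$. The state in layer $h$ is the *start*. Only the start and later states count as reached.

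Let $W^\pi(s)$ be the probability of reaching $s$, and let $\Phi_\nu(\pi)=E\,\Phi(\mu\circ_h\pi)$. The source with $h=1$ is denoted $\nu_*$.

We add a dummy *root* state, in a layer of its own, whose transition is the draw of the start. In this section and Section 6.2, $S$ and $H$ include the root. States that no policy can reach are ignored in the analysis.

Let $q_i(s,p)$ be player $i$'s expected reward from $s$ onward, when $p$ is played at $s$ and $\pi^0$ afterwards.

**Lemma 3.1.** *For each state $s$ there is a function $\phi_s$ on product distributions such that $\phi_s(\pi^0(s))=0$, and $\phi_s(p')-\phi_s(p)=q_i(s,p')-q_i(s,p)$ whenever $p,p'$ differ only for player $i$. Moreover, for every policy $\pi$,*
$$\Phi_\nu(\pi)-\Phi_\nu(\pi^0)=\sum_sW^\pi(s)\,\phi_s(\pi(s)).$$

An *option* $o$ is either $\emptyset$ or a pair $(i,b)\in[n]\times[A]$. The distribution $p^{(i,b)}$ is $p$ with player $i$ forced to play $b$, and $p^\emptyset=p$. The root has only the option $\emptyset$.

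A *selector* $\sigma$ chooses an option at each state and defines the policy $\pi^\sigma(s)=\pi(s)^{\sigma(s)}$. It may use different players at different states. Put
$$\rho(s,o)=\phi_s(\pi(s)^o),\qquad J(\sigma)=\sum_sW^{\pi^\sigma}(s)\,\rho(s,\sigma(s))=\Phi_\nu(\pi^\sigma)-\Phi_\nu(\pi^0).$$
Let $P(\cdot\mid s,o)$ be the next-state distribution under $\pi(s)^o$.

### 3.2 Rounds and estimates

For a failure probability $\delta$ and a large absolute constant $C$, set
$$\eta=\frac{\varepsilon}{36},\quad \ell=C\log\frac{nSAH}{\varepsilon\delta},\quad R=100H\ell,\quad \Gamma=10^4S^2A\ell,\quad \theta=\frac1{1000H\Gamma},$$
$$m_0=\frac{40S\ell}{\theta},\qquad c=\frac{10^4H\ell^3}{\eta}+64SRm_0,\qquad N=\Big\lceil\frac{12cSA\ell}{\eta}\Big\rceil .$$
We take $C$ large enough that $\ell\ge2+\log(2N)$.

A *round* with selector $\sigma$ has one episode for each layer. That episode runs $\pi^\sigma$ from $\nu$ up to its layer. If it reaches a state $s$ there, we call this a *visit* to $s$. The episode then makes a probe at $s$ and follows $\pi^0$ afterwards.

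At the $j$-th visit to $s$ in the epoch, write $p_j=\pi(s)$ and $o_j=\sigma(s)$. The probe is chosen at random as follows.

- With probability $1/2$ it is a *sample*. Play $p_j^{o_j}$, and record the joint action, the next state and each player's reward from $s$ onward.
- For each $l\le j$, with probability $\kappa_{j,l}=\frac1{4\ell l}+\frac14\mathbb 1\{l=j\}$ it is a *replay* of visit $l$. Draw a fair sign, and play $p_l^{o_l}$ on $+$ and $p_l$ on $-$. Record $l_j=l$ and $Z_j$, which is twice the signed reward from $s$ onward of the player named in $o_l$. If $o_l=\emptyset$, set $Z_j=0$.
- With the remaining probability, play arbitrarily and record nothing.

At the end of the round, each visited state is updated by
$$\pi(s)\leftarrow(1-1/j)\,p_j+(1/j)\,p_j^{o_j}.\tag{1}$$
This is again a product distribution, since at most one player changes.

Let $m(s)$ be the number of visits to $s$. Put $m(s,\emptyset)=m(s)$ and $m(s,(i,b))=m(s)\pi_i(b\mid s)$. The *bonus* is
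$$\beta(s,o)=\min\{R,\;c/m(s,o)\}.$$
The pair $(s,o)$ is *known* if $\beta(s,o)<R$.

A sample *matches* $(i,b)$ if player $i$ played $b$ in it, and every sample matches $\emptyset$. For a known pair, sum over the matching samples at $s$ to define
$$\hat q_i(s,o)=\frac{2}{m(s,o)}\sum(\text{reward of } i\text{ from } s\text{ onward}),\qquad \hat P(s'\mid s,o)=\frac2{m(s,o)}\sum\mathbb 1\{\text{next state is } s'\}.$$
With $K_{m,l}=\sum_{j=l}^m\kappa_{j,l}$, define
$$\hat\rho(s,\emptyset)=\sum_{\text{replays } j}\frac{Z_j}{l_jK_{m(s),l_j}},\qquad \hat\rho(s,(i,b))=\hat\rho(s,\emptyset)+\hat q_i(s,(i,b))-\hat q_i(s,\emptyset).$$

The optimistic value of a selector is $\hat J(\sigma)=\hat V(\text{root})$. Here, with $o=\sigma(s)$, we set $\hat V(s)=R$ if $(s,o)$ is not known, and otherwise
$$\hat V(s)=\hat\rho(s,o)+\beta(s,o)+\sum_{s'}\hat P(s'\mid s,o)\hat V(s').$$
Backward induction maximizes $\hat J$ over all selectors.

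### 3.3 The algorithm

**Algorithm 1** `MPG-FP`

1. Let $\pi^0$ be uniform, and let $\nu_s=\nu_*$ for every state $s$.
2. *Start an epoch.* Set $\nu=\frac12\nu_*+\frac1{2S}\sum_s\nu_s$ and $\pi=\pi^0$. Discard all data.
3. Play $N$ rounds with $\sigma\equiv\emptyset$. Set $m^0(s)=m(s)$ for all $s$, and $t=Y=0$.
4. **If** some $s$ has $m(s)>32S(m^0(s)+m_0)$, replace $\nu_s$ by the law of $(\mu\circ_h\pi,\text{ layer of } s)$ for $(\mu,h)\sim\nu$. Go to step 2.
5. **If** some known $(s,o)$ has $m^0(s)\big(\hat\rho(s,o)-\beta(s,o)-\eta/H\big)\ge10\eta N$, set $\pi^0(s)=(1-\eta)\pi(s)^o+\eta\pi(s)$. Go to step 2.
6. **If** $t=N$ or $Y\ge3\eta N$, set $\pi^0=\pi$. Go to step 2.
7. Let $\sigma$ maximize $\hat J$, choosing $\emptyset$ at unvisited states. **If** $\hat J(\sigma)<10\eta$, **output** $\pi$.
8. Play a round with $\sigma$. Add to $Y$ the bonuses that the visited pairs had before the round. Increase $t$ by one and go to step 4.

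Step 4 stores a better route to a state. Step 5 takes a large improvement at a single state. Step 6 accepts the small moves of the epoch, which have either raised the potential or made rarely played actions more frequent.

**Theorem 1.** *In every MPG of range $\Delta$, with probability at least $1-\delta$, `MPG-FP` outputs an $\varepsilon$-Nash equilibrium after*
$$O\left(\ell^5\Big(\frac\Delta\varepsilon+S\Big)\Big(\frac{H^2SA}{\varepsilon^2}+\frac{H^3S^5A^2}{\varepsilon}\Big)\right)$$
*episodes. For $\varepsilon\le1/(HS^4A)$, this is $O(\ell^5H^2SA\Delta/\varepsilon^3)$.*

The proof is in Section 6.2. The algorithm does not need to know $\Delta$, and its running time is polynomial in $n,S,A,H,1/\varepsilon$ and $\log(1/\delta)$.

## 4 A Lower Bound for Every Range

**Theorem 2.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $A\ge2$, $\Delta\ge1$ and $d=\lceil C_1\log(A\Delta/\varepsilon)\rceil$. Suppose $n\ge6\Delta d$ and $\varepsilon\le c_1/(Sd^6)$. If an algorithm uses at most $T$ episodes and outputs an $\varepsilon$-Nash equilibrium with probability at least $2/3$ in every MPG with these parameters and $H=1$, then*
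$$T\ge\frac{c_1SA\Delta}{d^{14}\varepsilon^3}.$$

The proof is in Section 6.3. Padding with dummy layers extends the bound to every $H\le S/2$.

For fixed $H$ and small $\varepsilon$, Theorems 1 and 2 match up to logarithmic factors. Taking $\Delta$ of order $n/\log(nA/\varepsilon)$ gives the complexity $\tilde\Theta(nSA/\varepsilon^3)$ over all MPGs, provided $n$ is at least a large multiple of $\log(A/\varepsilon)$.

In the construction, each state holds about $\Delta$ hidden paths that must be followed one after another. Each path has $\tilde\Theta(1/\varepsilon)$ turns, and finding a turn takes $\tilde\Omega(A/\varepsilon^2)$ samples. The same $O(d)$ players follow all paths in all states. The other players store the potential already earned, so no single player can destroy much of it.

## 5 Discussion and Future Work

Much of the literature on MPGs concerns independent learners. Policy gradient methods use on the order of $\varepsilon^{-6}$ samples [LOPP22, ZRL21] or $\varepsilon^{-5}$ samples [DWZJ22], and a Frank–Wolfe method has Nash regret of order $T^{4/5}$ [DWY24]. These bounds are polynomial in $n$ and in a distribution mismatch coefficient. Recent work treats decentralized learning in games with an approximate potential [Ete26]. These algorithms need less coordination than ours.

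Several of our ingredients have earlier sources. The update (1) is a form of fictitious play [MS96b]. Estimating all single-variable deviations from one sample goes back to causal bandits [LLR16], and [NPS21] pool forced and chance occurrences of an action as $\hat q$ does. Lemma 3.1 is a version of the performance difference lemma [KL02] for the potential. We also use policy covers [AHKS20], known and unknown pairs [BT02], and the logarithmic barrier [AKLM21].

Hidden paths surrounded by a backward flow are due to [HPV89]. They were adapted to local optimization in [HY17], and to mixed equilibria of potential games in [BR20]. Those works do not consider noisy feedback. Our argument that noise delays each step of progress follows the pattern of [ACD+23].

Three questions remain. Our bounds differ by a factor $H^2$. They match only when $\varepsilon$ is below an inverse polynomial in $S,A,H$. Finally, we do not know whether independent learners can attain Theorem 1.

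## 6 Proofs of Theorems

### 6.1 Theoretical Preliminaries

We use the following standard form of Freedman's inequality.

**Lemma 6.1.** *Let $X_1,X_2,\ldots$ be adapted with $|X_j|\le1$, let $E_j$ denote expectation given the past, and let $u\in(0,1]$. With probability at least $1-2e^{-\ell}$, for all $k$,*
$$\Big|\sum_{j\le k}(X_j-E_jX_j)\Big|\le u\sum_{j\le k}E_j|X_j|+\frac\ell u.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp\big(\pm u\sum(X_j-E_jX_j)-u^2\sum E_j|X_j|\big)$ are supermartingales. Apply Ville's inequality. ∎

We also use Hoeffding's and Pinsker's inequalities, and the following case of the Efron–Stein inequality. If $I$ is an increasing Boolean function of independent bits, then
$$\operatorname{Var}I\le\sum_j\mathbb P\{\text{bit } j\text{ is } 0\text{, and setting it to } 1\text{ raises } I\}.\tag{2}$$

### 6.2 Proof of Theorem 1

*Proof of Lemma 3.1.* At the root take $\phi_s=0$. For any other $s$, choose a policy $\mu$ that arrives at $s$ with probability $w>0$. Let $\mu_p$ follow $\mu$ in the layers before $s$, play $p$ at $s$, and follow $\pi^0$ elsewhere. Then $\phi_s(p)=(\Phi(\mu_p)-\Phi(\mu_{\pi^0(s)}))/w$ has the first two properties.

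Now turn $\mu\circ_h\pi^0$ into $\mu\circ_h\pi$ by changing one player at one state at a time, in increasing order of layers. When we change $s$, the earlier layers have their final form and the later layers still follow $\pi^0$. So the changes at $s$ add $\phi_s(\pi(s))$ times the probability of $s$ under $\mu\circ_h\pi$. Averaging over $\nu$ gives the formula. ∎

Fix an epoch. For a state $s$, let $\alpha_j=\phi_s(p_j^{o_j})-\phi_s(p_j)\in[-1,1]$. The function $\phi_s$ is affine in each player's distribution, so induction on (1) gives
$$m(s)\pi(s)=\sum_jp_j^{o_j},\qquad \rho(s,\emptyset)=\sum_j\frac{\alpha_j}j,\qquad m(s)\rho(s,\emptyset)=\sum_j\phi_s(p_j^{o_j}).\tag{3}$$
The first identity is between measures on joint actions. The second implies $|\rho(s,o)|\le\ell$.

We apply Lemma 6.1 polynomially many times per epoch, and we will bound the number of epochs by a polynomial. For large $C$, all applications in that many epochs succeed with probability at least $1-\delta$. We work on this event.

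**Lemma 6.2.** *After any number $M$ of rounds of the epoch, the following hold, the first two for known pairs:*

1. $|\hat\rho(s,o)-\rho(s,o)|\le\eta/H+0.012\,\beta(s,o)$,
2. $|\hat P(s'\mid s,o)-P(s'\mid s,o)|\le\theta P(s'\mid s,o)+2\ell/(\theta\, m(s,o))$,
3. $|m(s)-MW^\pi(s)|\le5\theta H\,m(s)+m_0/4$.

*Proof.* 1) Let $u=\eta/(10\ell H)$. By the first identity in (3), the conditional means of the terms summed in $\hat q_i(s,o)$ add up to $m(s,o)q_i(s,\pi(s)^o)/2$. Lemma 6.1 therefore bounds the error of $\hat q_i(s,o)$ by $u+2\ell/(u\,m(s,o))$.

Next fix a value $m\le2N$ of $m(s)$. Since $K_{m,l}\ge m/(4\ell l)$, each term of $\hat\rho(s,\emptyset)$ has absolute value at most $8\ell/m$. The conditional means add up to
$$\sum_{j\le m}\sum_{l\le j}\frac{\kappa_{j,l}\,\alpha_l}{lK_{m,l}}=\sum_{l\le m}\frac{\alpha_l}l=\rho(s,\emptyset).$$
So the error of $\hat\rho(s,\emptyset)$ is at most $8\ell u+8\ell^2/(um)$. The total error is at most $10\ell u+12\ell^2/(u\,m(s,o))$, which gives part 1.

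2) Apply the argument for $\hat q$ to the indicator of $s'$, with $u=\theta$.

3) For a non-root state $s'$, let $a(s')$ be the sum over rounds of the probability of visiting $s'$. Let $f(s')=\sum_sm(s)P(s'\mid s,\emptyset)$. By (3), $f(s')$ is the sum, over all visits, of the probability that the option selected at that visit leads to $s'$.

Thus $m(s')$ and $f(s')$ are both sums over episodes of $[0,1]$-valued terms whose conditional means add up to $a(s')$. Lemma 6.1 with $u=\theta$ gives $|m(s')-f(s')|\le4\theta f(s')+6\ell/\theta$. Unrolling from $m(\text{root})=M$, we obtain
$$(1-4\theta)^HMW^\pi(s)-\frac{6S\ell}\theta\le m(s)\le(1+4\theta)^H\Big(MW^\pi(s)+\frac{6S\ell}\theta\Big).$$
Part 3 follows because $\theta H\le10^{-3}$. ∎

**Lemma 6.3.** *If the tests in steps 4 and 5 fail, then every pair satisfies $\rho+2\beta\le\Gamma\beta+2\eta/H$.*

*Proof.* For a pair that is not known, $\rho\le\ell\le\beta$. For a known pair, $m(s)>c/R\ge64Sm_0$, so the failure of step 4 gives $m^0(s)\ge m(s)/(64S)$. The failure of step 5 and Lemma 6.2 then give
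$$\rho\le\frac{640S\eta N}{m(s)}+1.012\,\beta+\frac{2\eta}H.$$
Finally, $\eta N\le13cSA\ell$ and $c/m(s)\le\beta$. ∎

The next lemma shows that the rough transition estimates suffice. Let $B(\sigma)=\sum_sW^{\pi^\sigma}(s)\beta(s,\sigma(s))$.

**Lemma 6.4.** *Suppose the tests in steps 4 and 5 fail. If $\hat J(\sigma)<10\eta$, then $J(\sigma)\le12\eta$. If $\hat J(\sigma)\ge10\eta$, then $J(\sigma)+1.1B(\sigma)\ge8\eta$.*

*Proof.* Run $\pi^\sigma$ under the true transitions, stopping at the first pair that is not known. Give reward $r=\hat\rho+\beta$ at known pairs and $r=R$ at the stopping pair. Let $V'(s)$ be the value of this process, let $v=V'(\text{root})$, and let $B'\le B(\sigma)$ be its expected total bonus.

The values of $\rho$ omitted by stopping add up to at most $H\ell=0.01R$ in absolute value. With Lemma 6.2, this gives
$$|v-J(\sigma)-B'|\le\eta+0.02B'.\tag{4}$$

We have $c\ge2560RS^2\ell/\theta$ and $S\ge H$. So by Lemma 6.2, the rows of $\hat P$ sum to at most $1+1/H$. As $|r|\le2R$, it follows that $|\hat V|\le6RH$.

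Let $e=|\hat V-V'|$, which vanishes at stopping pairs. At a known pair,
$$e(s)\le Pe+\theta P|\hat V|+\frac{12RHS\ell}{\theta\,m(s,o)}\le(1+\theta)Pe+\theta P|V'|+0.005\,\beta.$$
Unrolling gives $e(\text{root})\le2\theta H\,E\sum|r|+0.01B'$.

By Lemmas 6.2 and 6.3, $r\le\Gamma\beta+3\eta/H$. Hence $E\sum|r|=2E\sum r^+-v\le2\Gamma B'+6\eta-v$, and so
$$|\hat J(\sigma)-v|\le0.02B'+0.1\eta-2\theta Hv.$$
If $\hat J(\sigma)<10\eta$, this gives $v\le10.1\eta+0.02B'$. Otherwise it gives $v\ge9.9\eta-0.03B'$. Both claims now follow from (4). ∎

**Lemma 6.5.** *Whenever step 6 is reached,*
$$\Phi_\nu(\pi)-\Phi_\nu(\pi^0)\ge\frac{4\eta t}N-2\eta-\frac{1.3Y}N.$$

*Proof.* Let $X=\sum_sm(s)\rho(s,\emptyset)$. By (3), $X$ is the sum over all visits of the value of $\rho$ at the time of the visit. The first $N$ rounds contribute zero.

Consider a later round, and write $B$ for its value of $B(\sigma)$. By Lemma 6.4, the sum of $\rho+1.1\beta$ over its visits has conditional mean at least $8\eta$. By Lemma 6.3 and the identity $|x|=2x^+-x$, the sum of $|\rho+1.1\beta|$ has conditional mean at most $2\Gamma B+4\eta$. Applying Lemma 6.1 to $(\rho+1.1\beta)/(2R)$ and to $\beta/R$ gives
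$$X+1.1Y\ge8\eta t-\theta\Big(2\Gamma\sum B+4\eta N\Big)-\frac{2R\ell}\theta,\qquad \sum B\le2Y+4R\ell.$$
Therefore $X\ge8\eta t-\eta N-1.2Y$.

Let $M=N+t$. Lemma 6.3 and the bound $m(s)\beta(s,\emptyset)\le c$ give
$$\sum_sm(s)|\rho(s,\emptyset)|\le2\Gamma Sc+4\eta M-X.$$
By Lemma 3.1 and part 3 of Lemma 6.2,
$$\big|M(\Phi_\nu(\pi)-\Phi_\nu(\pi^0))-X\big|\le5\theta H(2\Gamma Sc+9\eta N+1.2Y)+\frac{S\ell m_0}4\le\eta N+0.1Y.$$
Divide by $M\in[N,2N]$ to finish. ∎

The loss in Lemma 6.5 is paid for by a barrier. Define
$$\Lambda(\pi)=\sum_{s,i,b}\log\big(A\pi_i(b\mid s)\big).$$
Then $\Lambda\le0$, with equality for the uniform policy. This is why the sum over players costs no factor $n$.

**Lemma 6.6.** *The update after the $j$-th visit to $s$ raises $\Lambda$ by at least $\beta(s,o_j)/(2c)-2A/j$.*

*Proof.* Let $x=m(s,o_j)$ before the visit. Since $c\ge R$, we have $\beta/(2c)\le1/(x+1)$. If $o_j=\emptyset$, then $x+1=j$ and $\Lambda$ is unchanged. Otherwise $j\ge2$, and the change is
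$$\log\Big(1+\frac1x\Big)-A\log\frac j{j-1}\ge\frac1{x+1}-\frac{2A}j.\qquad∎$$

We now follow $\Psi=\Phi_\nu(\pi^0)+\lambda\Lambda(\pi^0)$ across epochs, where $\lambda=6c/N$. Note that $2\lambda SA\ell\le\eta$.

**Case a** (the epoch ends at step 4): Let $w_s$ be the probability that $\nu_s$ starts at $s$, so that $W^{\pi^0}(s)\ge w_s/(2S)$. Part 3 of Lemma 6.2 gives
$$NW^{\pi^0}(s)\le2(m^0(s)+m_0),\qquad W^\pi(s)\ge\frac{m(s)}{4N}.$$
Hence $W^\pi(s)\ge\max\{2w_s,1/N\}$. The new value of $w_s$ is at least $W^\pi(s)$, so this case occurs at most $2\ell$ times per state. Each occurrence lowers $\Psi$ by at most $\Delta/(2S)$.

**Case b** (the epoch ends at step 5): Here $m^0(s)\rho(s,o)\ge10\eta N$. Since $\rho\le\ell$, we have $m^0(s)\ge m_0$, and hence $W^{\pi^0}(s)\ge m^0(s)/(2N)$. By Lemma 3.1, $\Phi_\nu$ rises by at least $5\eta-\eta$.

By Lemma 6.6, passing from $\pi^0(s)$ to $\pi(s)$ lowers $\Lambda$ by at most $2A\ell$. The final mixture lowers it by at most $A\log(1/\eta)\le A\ell$. So $\Psi$ rises by at least $\eta$.

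**Case c** (the epoch ends at step 6): By Lemma 6.6, $\lambda\Lambda$ rises by at least $3Y/N-\eta$. With Lemma 6.5, $\Psi$ rises by at least
$$\frac{4\eta t}N+\frac{1.7Y}N-3\eta\ge\eta.$$

**Case d** (the algorithm stops at step 7): By Lemma 6.4, $J(\sigma)\le12\eta$ for all $\sigma$. As $Y<3\eta N$, Lemma 6.5 gives $\Phi_\nu(\pi)-\Phi_\nu(\pi^0)\ge-6\eta$. So $\Phi_\nu(\pi^\sigma)-\Phi_\nu(\pi)\le18\eta$ for all $\sigma$.

For a player $i$, let $\sigma$ be a deterministic best response that is optimal from every state. It does not lower her value from any start, and $\nu$ gives weight at least $1/2$ to $\nu_*$. Hence her gain from the initial state is at most $36\eta=\varepsilon$.

Initially $\Psi\ge0$, and always $\Psi\le\Delta$. So there are at most $2S\ell+(1+\ell)\Delta/\eta+1$ epochs. Each uses at most $2NH$ episodes, and $N=O\big(\ell^4(HSA/\varepsilon^2+H^2S^5A^2/\varepsilon)\big)$. This proves Theorem 1. ∎

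### 6.3 Proof of Theorem 2

The notation in this section is independent of that in Sections 3 and 6.2. Set $K=\lfloor\Delta\rfloor$, $\xi=e^{-d/100}$, and
$$\tau_0=3200(4d+2)\varepsilon,\quad \tau=10^4d\,\tau_0,\quad D=10^6d,\quad \gamma_j=D^j\tau,\quad L=\Big\lfloor\frac1{D^4\tau}\Big\rfloor .$$
We choose $C_1$ large and then $c_1$ small, so that $d\ge100$, $L\ge3$ and $\xi\le(\varepsilon/(A\Delta))^{10}$.

A *register* is a group of $d$ players, whose joint action is a string $x\in[A]^d$. Let $\langle x,w\rangle$ be the fraction of coordinates on which $x$ and $w$ agree. Under a product distribution, a player's *gain* in a function is the most she can add to its expectation by deviating.

**Observation 6.1.** *Fix a product distribution, a register $x$ and a string $w$.*

1. *The probability that $\langle x,w\rangle$ lies at least $0.09$ above its mean is at most $\xi$, and likewise below. This remains true, around the same mean, after one player deviates.*
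2. *Suppose that correcting a symbol $x_j\ne w_j$ never lowers a function. Suppose also that it raises the function by at least $\kappa/d$ whenever some event of probability at least $0.995$ holds. If the register's gains are at most $\kappa/(200d)$, then $E\langle x,w\rangle\ge0.99$.*

Part 1 is Hoeffding's inequality. For part 2, the gain of player $j$ is at least $(\kappa/d)(\mathbb P\{x_j\ne w_j\}-0.005)$. We call $\kappa$ the *slope*.

**The path game.** There are three registers $x^0,x^1,x^2$ and two further players, the *switches*. We set $z_i=1$ if switch $i$ plays action $1$, and $z_i=0$ otherwise. Let $Z=z_1z_2$ and $U=\mathbb 1\{z_1\ne z_2\}$.

A *path* is a sequence of strings $w_0,\ldots,w_{L+1}$. It is *separated* if $\langle w_k,w_{k'}\rangle\le0.6$ for all $k\ne k'$. Put
$$a_k=\langle x^{k\bmod3},w_k\rangle,\qquad B_k=\mathbb 1\{a_k\ge0.9\}.$$
For $1\le k\le L-1$, we say that *room $k$ holds* if $B_kB_{k+1}=1$. Let $I$ indicate that some room holds.

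Define the forward and backward heights
$$F^+=\max_k\,(3k+a_{k+1}+a_{k+2}),\qquad F^-=\max_k\,(3(L-k)+a_k+a_{k-1}).$$
The maxima range over the rooms that hold, and both heights are $0$ if $I=0$. Reversing the path exchanges $F^+$ and $F^-$. The payoff is
$$g=-z_1-z_2+4ZI+2UB_0B_1B_2+\big[\gamma_1(a_0+a_1+a_2)+\gamma_2ZF^++\gamma_3UF^-\big].$$
The bracket takes values in $[0,4/D]$.

**Lemma 6.7.** *If the path is separated and all gains in $g$ are at most $\tau$, then $Ea_{L+1}\ge0.99$.*

*Proof.* Call $k$ *live* if $Ea_k>0.8$. By separation, each register has at most one live index. Replace $B_k$ by $0$ for every $k$ that is not live. By Observation 6.1, all gains remain at most $\tau+10(L+2)\xi\le2\tau$.

At most two rooms can now hold, and they are consecutive. So each of $F^\pm$ is a non-negative multiple of $I$ plus a function with values in $[0,5]$. Write $\zeta_i=Ez_i$, $\iota=EI$ and $\iota_0=EB_0B_1B_2\le\iota$. We first establish three facts.

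*(i) If $\zeta_1,\zeta_2,\iota\ge0.2$, then $\iota\ge0.999$.* Both $I$ and $B_0B_1B_2$ are increasing in the agreements with the live strings. So each probability in (2) is at most $(2\tau+4/D)/0.16\le32/D$. Thus $\iota(1-\iota)\le96d/D<10^{-4}$.

*(ii) Suppose $\iota\ge0.999$. Suppose the registers' gains in $\kappa_0I+\kappa F^+$ are at most $\tau'$, where $0\le\kappa_0\le5$, $\tau'\ge\tau$ and $400d\tau'\le\kappa\le\gamma_3$. Then $L-1,L,L+1$ are live and $Ea_{L+1}\ge0.99$. With $F^-$ in place of $F^+$, the indices $0,1,2$ are live.*

Let $k$ be the first room with both indices live. The only other room that can hold is $k+1$, and both heights contain $a_{k+2}$. So the function has slope $\kappa$ towards $w_{k+2}$ on the event $I=1$, and $Ea_{k+2}\ge0.99$.

If $k=L-1$, we are done. Otherwise replace $B_{k+2}$ by $1$, which keeps the gains at most $2\tau'$. Then $I=B_{k+1}$ and $F^+=B_{k+1}(3k+3+a_{k+2}+a_{k+3})$. The slope towards $w_{k+3}$ makes $k+3$ live, which is impossible because $k$ is live. The statement for $F^-$ follows by reversal.

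*(iii) Let $G(\zeta)=-1+4\zeta\iota+2\iota_0(1-2\zeta)$. If $G(\zeta_2)\ge0.11$, then $\zeta_1\ge1-20\tau$. If $G(\zeta_2)\le-0.11$, then $\zeta_1\le20\tau$. The same holds with the switches exchanged.* Indeed, the advantage of $z_1=1$ over $z_1=0$ is within $0.01$ of $G(\zeta_2)$.

We claim that $\iota\ge0.999$ and $\zeta_1,\zeta_2\ge1-20\tau$.

**Case a** ($0,1,2$ are not all live): Here $\iota_0=0$. Suppose $\zeta_i\iota\le0.2$ for some $i$. Two uses of (iii) give $\zeta_1,\zeta_2\le20\tau$. The registers' gains in $\gamma_1(a_0+a_1+a_2)$ are then at most $202\tau$. This makes $0,1,2$ live, a contradiction.

Hence (i) applies, and $\iota\ge0.999$. Suppose $\zeta_1,\zeta_2\le0.3$, so that $EU\ge0.28$. Average over the switches, and drop the $\gamma_1$ term and the bounded part of $F^+$. Then (ii) applies to $F^-$ with $\kappa=\gamma_3EU$ and $\tau'=6\gamma_2$, giving the same contradiction. So some $\zeta_i$ exceeds $0.3$, and two uses of (iii) prove the claim.

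**Case b** ($0,1,2$ are live): Here $I=B_1B_2$, $F^+=I(3+a_2+a_3)$ and $F^-=I(3L-3+a_1+a_0)$. Registers $1$ and $2$ have slope $\gamma_1$ towards $w_1$ and $w_2$, so $\iota\ge1-2\xi$. If some $\zeta_i\ge1/2$, then $G(\zeta_i)\ge2\iota-1$, and two uses of (iii) prove the claim.

Otherwise $EU\ge EZ$. When a symbol of $x^0$ is corrected towards $w_0$, the rise in $\gamma_3UF^-$ then outweighs any fall in $\gamma_2ZF^+$, on average over the switches. So register $0$ also has slope $\gamma_1$, and $\iota_0\ge1-3\xi$. Then $G\ge2\iota_0-1$ on $[0,1]$, and (iii) contradicts $\zeta_1<1/2$.

By the claim, $EU\le40\tau$. Dropping the $U$ terms and the $\gamma_1$ term, we can apply (ii) to $F^+$ with $\kappa=\gamma_2EZ$ and $\tau'=4\gamma_1$. This proves the lemma. ∎

**Storing the potential.** Add a register $x^*$ and registers $y_1,\ldots,y_K$. We call the players of the path game and of $x^*$ the *core*; there are $4d+2$ of them. For each level $r\in[K]$, take a path with payoff $g_r$ and indicators $B^r_k$, and take a further string $v_r$.

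Let $r(y)$ be the least $r$ with $\langle y_r,v_r\rangle<0.9$, or $K+1$ if there is none. Define $f=f_{r(y)}$, where $f_{K+1}=0$ and
$$f_r=g_r+\frac\tau4B^r_{L+1}\langle x^*,v_r\rangle+\mathbb 1\{\langle x^*,v_r\rangle\ge0.9\}\,\langle y_r,v_r\rangle\in[-2,4].$$
Also define
$$b_r=6\cdot\mathbb 1\{\langle y_r,v_r\rangle\ge0.9\}+(\langle y_r,v_r\rangle-0.7)^+.$$

A play of the game draws one variable $Y\sim\text{Bernoulli}(1/2+f/16)$. The players of $y_r$ receive $Y/2+b_r/32$, and all others receive $Y/2$. This game has potential $(f+\sum_rb_r)/32$, whose range is at most $\Delta$. It uses $(K+4)d+2\le n$ players, and any remaining players have no effect.

**Lemma 6.8.** *Suppose all paths are separated. Suppose the gains in $f+\sum_rb_r$ are at most $\tau_0$ for the core and at most $1/(200d)$ for the other players. Then $E\langle y_K,v_K\rangle\ge0.99$.*

*Proof.* Correcting a symbol of $y_r$ never lowers $f+b_r$. Indeed, $f$ can fall only if $r(y)$ changes, and then it falls by at most $6$ while $b_r$ rises by $6+1/d$. The slope is $1$ on the event $\langle y_r,v_r\rangle\ge0.7$. It is also $1$ on the event that $r(y)=r$ and $\langle x^*,v_r\rangle\ge0.9$.

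Using the first event, Observation 6.1 shows that $E\langle y_r,v_r\rangle$ is at most $0.8$ or at least $0.99$. Suppose $r$ is the first level of the former kind. Then $r(y)=r$ except with probability $K\xi$, so the core's gains in $f_r$ are at most $2\tau_0$.

It follows that the gains in $g_r$ are at most $2\tau_0+\tau/4\le\tau$. By Lemma 6.7, $B^r_{L+1}=1$ except with probability $\xi$. So $x^*$ has slope $\tau/4$ towards $v_r$, and $E\langle x^*,v_r\rangle\ge0.99$. The second event now has probability at least $0.995$, so $E\langle y_r,v_r\rangle\ge0.99$. This is a contradiction. ∎

**The cost of following the paths.** Draw all strings independently and uniformly. Reveal $w_0,w_1,w_2$ of each level to the learner. List the remaining strings as $u_1,\ldots,u_M$, where $M=KL$. The list goes level by level, in the order $w_3,\ldots,w_{L+1},v_r$.

A joint action *hits* $u_j$ if it has agreement at least $0.7$ with $u_j$ in a register that the game compares with $u_j$. There are at most two such registers. So a joint action that is independent of $u_j$ hits it with probability at most $2\xi$.

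**Lemma 6.9.** *Let $m=\lfloor A/\gamma_2^2\rfloor$. A learner that plays at most $mM/2$ joint actions hits $v_K$ with probability at most $0.05$.*

*Proof.* Let $Q_j$ be the reward law obtained by setting to zero every threshold indicator and positive part that involves one of $u_j,\ldots,u_M$. Here $r(y)$ is computed from the modified indicators $\mathbb 1\{\langle y_r,v_r\rangle\ge0.9\}$. The law $Q_j$ is the true law at every joint action that hits none of these strings.

Under $Q_j$, the rewards are determined by $Y$, the joint action and $u_1,\ldots,u_{j-1}$. The string $u_j$ enters only through the last term of $F^+$, or through the $\tau/4$ term of $f_r$. So
$$EY=\mu+\kappa\langle x,u_j\rangle\in[1/4,3/4],\qquad 0\le\kappa\le\gamma_2/16,\tag{5}$$
where $\mu$, $\kappa$ and the register $x$ do not depend on $u_j,\ldots,u_M$.

Consider a modified environment with a counter $j$, initially $1$. On each joint action, it first increases $j$ by one if the action hits $u_j$, and then answers according to $Q_j$. It can be coupled with the true environment until some action hits a string beyond the counter. The run does not depend on $u_i$ while the counter is below $i$. So the coupling fails with probability at most $mM^2\xi\le0.01$.

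Call stage $j$ *short* if the counter leaves $j$ after at most $m$ answers from $Q_j$. When the stage begins, $u_j$ is uniform given the past and the earlier strings. Compare $m$ answers from $Q_j$ with $m$ answers from the null law, in which $\langle x,u_j\rangle$ is replaced by $1/A$ in (5). Under the null law, a hit has probability at most $2(m+1)\xi$.

We have $\mathrm{kl}(a,b)\le\frac{16}3(a-b)^2$ for $b\in[1/4,3/4]$, and $E(\langle x,u_j\rangle-1/A)^2\le1/(dA)$ for fixed $x$. By the chain rule, the divergence of the null run from the $Q_j$ run, averaged over $u_j$, is at most
$$\frac{m\gamma_2^2}{48dA}\le\frac1{4800}.$$
By Pinsker's inequality, each stage is short with probability at most $0.02$.

To pass all $M$ stages within $mM/2$ actions, at least half of them must be short. By Markov's inequality, this has probability at most $0.04$. ∎

**Many states.** Take $S$ states in one layer, with a uniform initial state and an independent copy of the above game at each state. This is an MPG whose potential is the average of the $S$ potentials.

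Suppose an algorithm finds an $\varepsilon$-Nash equilibrium within $T$ episodes with probability at least $2/3$. We build a learner for one copy. It places that copy at a uniformly random state $s^*$, simulates the other copies, and runs the algorithm. At the end it plays one joint action drawn from the output at $s^*$. Since the copies are identically distributed, $s^*$ is independent of the games and of the algorithm's run.

In an $\varepsilon$-Nash equilibrium, each player's gain in reward is at most $\varepsilon$ on average over the states. Gains in $f+\sum_rb_r$ are $32$ times larger. So at every state, every such gain is at most $32S\varepsilon\le1/(200d)$. Summing over the $4d+2$ core players, all their gains are at most $\tau_0$ at $99\%$ of the states.

The paths at $s^*$ are separated except with probability $0.01$. Also, $s^*$ occurs in at most $100T/S$ episodes except with probability $0.01$. By Lemma 6.8, the learner therefore hits $v_K$ within $100T/S+1$ actions with probability at least $0.6$. Lemma 6.9 now forces
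$$\frac{100T}S+1>\frac{mKL}2.$$
Since $m=\Theta(A/(d^8\varepsilon^2))$, $L=\Theta(1/(d^6\varepsilon))$ and $K\ge\Delta/2$, this proves Theorem 2. ∎
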